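# Revenue Management Under the Markov Chain Choice Model with Constant Prices and a Constant Assortment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleywegt and Shao (2022) showed that prices never need to change in the fluid network revenue management problem under the Markov chain (MC) choice model. When resources are limited, their solution still changes the assortment. We ask what is lost if the assortment is frozen too, so that a product disappears only when one of its resources runs out. If each product uses at most $L$ resources, the worst-case ratio to the optimal dynamic policy is exactly $1/(1+L)$. The guarantee holds with random demand, any capacities, any price menus and any purchase probabilities. The prices and the assortment come from one monotone complementarity problem, which is solvable in polynomial time for finite menus. In the setting of Kleywegt and Shao with a separate inventory for each product, fixed booking limits raise the guarantee to $1-1/e$ of the fluid bound, which is the best possible even for dynamic policies. They give $1-1/\sqrt{2k}$ when all inventories are at least $k$. Under general random utility models, no constant guarantee is possible.

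## 1 Introduction

A seller with limited resources has two levers: what to charge and what to offer. Most revenue management policies keep moving at least one of them. An airline, for instance, may publish its fares once and then open and close fare classes until departure. Many sellers cannot work this way. A tour operator with a printed catalog chooses products and prices once, and then sells whatever has not run out.

Known results guarantee the performance of:

- (i) constant prices with a changing assortment, in the fluid model (Kleywegt and Shao, 2022);
- (ii) assortments that depend on time, on remaining capacity, or on fresh randomization for each customer (Ma et al., 2020; Ma et al., 2021; Fadin and Topaloglu, 2026);
- (iii) policies that display everything in stock, when prices are given and products share no resources (Sun et al., 2024; Feldman et al., 2026).

None of these covers a seller who fixes both levers on a network of resources. Kleywegt and Shao show that doing so is optimal when there are no resource constraints. We determine what it costs when there are.

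This paper shows that under the MC model, one price vector and one assortment earn at least $1/(1+L)$ of the fluid upper bound (Theorem 4.1). For every $L$, this fraction is tight even against the optimal dynamic policy (Theorem 4.2). We then let the seller fix a booking limit for each product at the outset. With separate inventories, this attains the best worst-case fraction of the fluid bound available to any policy (Theorems 5.1 and 5.3). Both results need the MC structure: with $J$ products and a general random utility model, the ratio can fall to $2/\sqrt J$ (Theorem 5.4).

| Paper | Choice model | Resources | Control during the period | Guarantee |
|---|---|---|---|---|
| Kleywegt and Shao (2022) | MC | network | assortment | optimal in the fluid model |
| Ma et al. (2020) | general | network | assortment | $1/(1+L)$ |
| **This paper** | MC | network | none | $1/(1+L)$, tight |
| Sun et al. (2024) | MNL | separate | stock limits | $0.474-\epsilon$, since improved to $1-1/e-\epsilon$ |
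| **This paper** | MC | separate | booking limits | $1-1/e$, tight; $1-1/\sqrt{2k}$ |

*Table 1: Guarantees and the control they require. MNL is the multinomial logit model, a special case of MC. The last two rows depend on the arrival distribution; see Sections 2 and 5.*

The nearest works are Kleywegt and Shao (2022), whose model we use, and Ma et al. (2020), who obtain the factor $1/(1+L)$ with a policy that reacts to time and remaining capacity. We reach that factor with no reaction at all. The main observation is that the MC balance equations and the resource constraints combine into one nonnegative, positive semidefinite matrix. This matrix bounds the fluid profit from above and the profit of a frozen policy from below.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats constant assortments, Section 5 treats booking limits, and Section 6 concludes. Longer proofs are in the Appendix.

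## 2 Related Literature

<u>*Markov Chain Choice:*</u> Zhang and Cooper (2005) used Markovian substitution in their study of booking control for parallel flights, and Blanchet et al. (2016) developed it as a choice model. Feldman and Topaloglu (2017) reduced the fluid network problem to a small linear program. Lemma 3.1 below is a rearrangement of their balance constraints. Dong et al. (2019) introduced prices, and Kleywegt and Shao (2022) combined prices, price bounds and assortments.

<u>*Static Policies:*</u> Fixed prices are asymptotically optimal when demand is regular and a high price can shut it off (Gallego and van Ryzin, 1997). Price bounds and finite menus remove this option. Ma et al. (2021) and Fadin and Topaloglu (2026) construct calendars that are fixed in advance, but whose assortments vary from period to period. For welfare maximization with bundles of size at most $L$, Correa et al. (2022) obtain $1/(1+L)$ with static item prices given by a fixed point. Our complementarity problem is in the same spirit. Its variables belong to products rather than resources, since one product can also take customers from another.

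<u>*Stockout-Based Substitution:*</u> This literature, following Mahajan and van Ryzin (2001), chooses stock levels at given prices. Under the MNL model, Sun et al. (2024) compare with the fluid bound and obtain $0.474-\epsilon$ for a fixed number of customers and $0.268-\epsilon$ for a number with increasing failure rate. Sun and Udwani (2026) report that Zuo et al. have improved these ratios to $1-1/e-\epsilon$ and $1/2-\epsilon$. We know that work only through this report, and we claim no novelty for these two constants under the MNL model.

Under the MC model, Mouchtaki et al. (2026) bound the additive regret, and Sun and Udwani (2026) obtain $1-1/e-\epsilon$ when all prices are equal. Feldman et al. (2026) obtain $0.486$ for general substitutable models, given an exact assortment oracle, when only the total stock is limited. Theorem 5.4 shows that such generality is impossible when each product has its own capacity.

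We borrow three ideas in Section 5. Selling the same fraction of every fluid quantity is familiar from Alaei (2014). The pathwise monotonicity of substitution goes back to Mahajan and van Ryzin (2001). Applying a projection inequality to a hereditary event follows Bollobás and Thomason (1995).

## 3 Markov Chain Choice Model

Let $\mathcal J$ be a set of $J$ products. The price $x_j$ of product $j$ lies in a nonempty compact set $X_j$, and its margin is $m_j(x_j)=x_j-\psi_j$. Its purchase probability $Q_j:X_j\to(0,1]$ is any continuous function. We speak of the *exponential model* when each $X_j$ is an interval, possibly a single point, and $Q_j(x_j)=\exp(\alpha_j-\beta_jx_j)$ with $\beta_j>0$.

A customer first visits product $j$ with probability $\theta_j$. On each visit to an offered product $i$, she buys it with probability $Q_i(x_i)$. If she does not buy, she moves to $j$ with probability $\rho_{ij}$, or leaves with probability $1-\sum_j\rho_{ij}\ge0$. We assume that $I-\rho$ is nonsingular. Under assortment $\mathcal A$, her choice probabilities are

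$$P_j^{\mathcal A}(x)=\mathbf 1(j\in\mathcal A)\,Q_j(x_j)\,v_j,\qquad v_j=\theta_j+\sum_i\rho_{ij}\big(v_i-P_i^{\mathcal A}(x)\big),\tag{Balance}$$

where $v_j\ge0$ is her expected number of visits to $j$.

**Remark 3.1.** Fix $x$. Let the customer walk until she leaves, tossing a coin with success probability $Q_i(x_i)$ at each visit to $i$. List the products in the order of their first success. She buys the first offered product on this *list*. Hence enlarging the assortment cannot raise the probability of choosing a product already offered, or of buying nothing.

Let $G=(I-\rho)^{-1}=\sum_{n\ge0}\rho^n$ and $V=G^\top\theta$. After deleting products that are never visited, we have $V>0$. Define the matrices

$$H^0_{ji}=\frac{G_{ij}}{V_j},\qquad H(x)=H^0+\operatorname{diag}\Big(\frac{1/Q_j(x_j)-1}{V_j}\Big).$$

Both are nonnegative and have positive diagonals.

**Lemma 3.1.** *For all $\mathcal A$, $x$ and $j$, we have $\big(H(x)P^{\mathcal A}(x)\big)_j\le1$, with equality if $j\in\mathcal A$.*

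*Proof.* Put $d=P^{\mathcal A}(x)$. By (Balance), $(I-\rho^\top)(v-d)=\theta-d$, so $G^\top d=V-v+d$. Therefore
$$V_j\,(H(x)d)_j=V_j-v_j+d_j/Q_j(x_j)=V_j-\mathbf 1(j\notin\mathcal A)\,v_j.\qquad\square$$

**Lemma 3.2.** *For every real vector $u$, we have $u^\top H^0u\ge0$.*

*Proof.* Put $w=H^0u$, so that $u_j=V_jw_j-\sum_iV_i\rho_{ij}w_i$. Then
$$u^\top w\ \ge\ \sum_jV_jw_j^2-\tfrac12\sum_{i,j}V_i\rho_{ij}(w_i^2+w_j^2)\ \ge\ 0,$$
because $\sum_j\rho_{ij}\le1$ and $\sum_iV_i\rho_{ij}=V_j-\theta_j\le V_j$. $\square$

We call a matrix with this property positive semidefinite, whether or not it is symmetric.

## 4 Network Revenue Management with a Constant Assortment

Resource $r$ has an integer capacity $C_r\ge1$. A sale of product $j$ consumes $\phi_{rj}\in\{0,1\}$ units of it, and $\sum_r\phi_{rj}\le L$. Write $\Phi=(\phi_{rj})$.

Customers are independent. Their number $N$ is independent of their behavior and has mean $\mu\in(0,\infty)$. We assume that $N$ has *increasing failure rate* (IFR), meaning that $\kappa(n)=\Pr(N=n\mid N\ge n)$ is nondecreasing. We set $\kappa=1$ beyond the support. Poisson and deterministic $N$ are IFR.

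The IFR property gives $\Pr(N\ge n+i)\le\Pr(N\ge n)\Pr(N\ge i)$. Summing over $i\ge1$ gives $\mathbb E(N-n)^+\le\mu\Pr(N\ge n)$. Thus, for any $\tau\in\{1,2,\dots,\infty\}$ independent of $N$,

$$\mathbb E\min(N,\tau)\ \ge\ \mu\big(1-\Pr(\tau\le N)\big).\tag{1}$$

A *dynamic policy* uses the history to choose a pair $(\mathcal A,x)$ for each customer, offering only products whose resources all remain. Let $\mathrm{OPT}$ be the best expected profit of such a policy. The choice-based fluid problem is

$$Z=\max_w\ \mu\int\sum_jm_j(x_j)P_j^{\mathcal A}(x)\,dw\qquad\text{s.t.}\qquad\mu\int\Phi P^{\mathcal A}(x)\,dw\le C,\tag{CBP}$$

where $w$ ranges over probability distributions on pairs $(\mathcal A,x)$. We have $\mathrm{OPT}\le Z$. Indeed, given a policy, let $\mu w$ record the expected number of customers who see each set of pairs. This $w$ is feasible and has the policy's expected profit.

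The *constant policy* $(\mathcal A,x)$ always charges $x$, and always offers every product of $\mathcal A$ whose resources all remain.

**Theorem 4.1.** *Some constant policy has expected profit at least $Z/(1+L)$. It depends on the distribution of $N$ only through $\mu$. If the sets $X_j$ are finite and the data are rational, it can be computed in polynomial time.*

**Theorem 4.2.** *For every $L\ge1$ and $\epsilon>0$, there are instances of the exponential model, with Poisson arrivals and arbitrarily large capacities, in which every constant policy earns at most $\big(\frac1{1+L}+\epsilon\big)\mathrm{OPT}$.*

Theorem 4.2 is proved in the Appendix. We prove Theorem 4.1 in three steps:

1. Every offered product imposes a linear lower bound on the expected sales of a constant policy.
2. A complementarity problem selects prices, an assortment, and a weight for each of these bounds.
3. The same weights give an upper bound on $Z$.

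### 4.1 A Lower Bound on Sales

Define
$$K(x)=\frac1\mu H(x)+\Phi^\top\operatorname{diag}(C)^{-1}\Phi .$$
For a sales vector $\sigma$, the number $(K(x)\sigma)_j$ is a sum of at most $1+L$ utilizations. One measures the use of the customers who could buy $j$. The others measure the use of the resources of $j$.

**Lemma 4.3.** *Let $\sigma$ be the vector of expected sales of the constant policy $(\mathcal A,x)$. Then $(K(x)\sigma)_j\ge1$ for every $j\in\mathcal A$.*

*Proof.* Run the policy on an infinite sequence of customers. Let $\mathcal A_n$ be the set offered to customer $n$. Let $\tau$ be the index of the first customer whose purchase exhausts a resource of $j$, with $\tau=\infty$ if there is none. Then $\tau$ is independent of $N$, and $j\in\mathcal A_n$ for $n\le\tau$. Since $\sigma=\sum_{n\ge1}\Pr(N\ge n)\,\mathbb E P^{\mathcal A_n}(x)$ and $H(x)\ge0$, Lemma 3.1 gives

$$(H(x)\sigma)_j\ \ge\ \sum_{n\ge1}\Pr(N\ge n)\Pr(\tau\ge n)=\mathbb E\min(N,\tau).\tag{2}$$

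The union bound and Markov's inequality give $\Pr(\tau\le N)\le\sum_r\phi_{rj}(\Phi\sigma)_r/C_r$. Combining this with (1) and (2) proves the claim. $\square$

### 4.2 The Complementarity Problem

Prices enter $K(x)$ only on its diagonal, so $(K(x)^\top y)_j$ depends on $x$ only through $x_j$. We may therefore define
$$F_j(y)=\min_{x_j\in X_j}\big\{(K(x)^\top y)_j-m_j(x_j)\big\}.$$
Consider the problem of finding $y\in\mathbb R^J$ with

$$y\ge0,\qquad F(y)\ge0,\qquad y_jF_j(y)=0\quad\forall j.\tag{CP}$$

**Lemma 4.4.** *(CP) has a solution. If the sets $X_j$ are finite and the data are rational, a solution can be found in polynomial time.*

*Proof.* See Appendix. $\square$

### 4.3 Recovering the Prices and the Assortment

*Proof of Theorem 4.1.* Let $y$ solve (CP). Put $\mathcal A^*=\{j:y_j>0\}$, and let $x_j^*$ attain the minimum in $F_j(y)$. Let $\sigma$ be the expected sales of the constant policy $(\mathcal A^*,x^*)$.

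On $\mathcal A^*$ we have $m_j(x_j^*)=(K(x^*)^\top y)_j$, and outside $\mathcal A^*$ we have $\sigma_j=0$. By Lemma 4.3, the expected profit is
$$\sum_jm_j(x^*_j)\sigma_j=y^\top K(x^*)\sigma\ \ge\ \sum_jy_j .$$

Now take any pair $(\mathcal A,x)$ and put $d=P^{\mathcal A}(x)$. From $F(y)\ge0$ and Lemma 3.1,
$$\mu\sum_jm_j(x_j)d_j\ \le\ \mu\,y^\top K(x)d\ \le\ \sum_jy_j\Big(1+\sum_r\phi_{rj}\frac{\mu(\Phi d)_r}{C_r}\Big).$$
Integrating against any feasible $w$ gives $Z\le(1+L)\sum_jy_j$. $\square$

**Remark 4.1.** In the exponential model, (CBP) has an optimal solution that uses a single price vector, and this vector is obtained from a convex conic program (Kleywegt and Shao, 2022, Section 5). Shrinking each $X_j$ to that price leaves $Z$ unchanged. So their conic program, followed by one linear complementarity problem, produces a policy with the guarantee of Theorem 4.1.

**Remark 4.2.** Kleywegt and Shao (2022, Remark 2.1) observe that constant prices need not be optimal for finite menus. For $L=1$, Theorem 4.1 limits the loss to a factor of 2, and one product already attains this factor. Let $N=n^2$, $C=n$, $\rho=0$ and $\psi=0$. Allow the prices $1$ and $n$, with purchase probabilities $1$ and $1/n^2$. Either price alone earns at most $n$, however availability is controlled. Charging $1$ to $n-1$ customers and $n$ to the rest shows that $Z\ge2n-2$.

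## 5 Constant Prices with Booking Limits

In this section each product $j$ has its own resource, of capacity $C_j$. A constant policy can still lose half of the profit. Suppose that $n$ customers all have the list $(1,2)$, with capacities $(n,1)$ and margins $(1/n,1)$. Every assortment earns at most $1$. Releasing only $n-1$ units of product 1 earns $2-1/n$.

We therefore let the seller fix *booking limits* $b\in\prod_j[0,C_j]$ along with the prices. Before the period starts, each $b_j$ is rounded independently to $\lfloor b_j\rfloor$ or $\lceil b_j\rceil$, preserving its mean. Product $j$ is on sale until that many units are sold. In a store, this amounts to choosing how much to put on the shelf. Let $\sigma(b)$ denote the expected sales.

### 5.1 Selling a Common Fraction of Every Product

We consider two choices of a fraction $\gamma$:

- (i) $\gamma=1-\mathbb E\big[(1-1/\mu)^N\big]$, when $\mu\ge1$;
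- (ii) $\gamma=1-1/\sqrt{2k}$, when $N$ is Poisson and $C_j\ge k\ge2$ for all $j$.

In case (i), $\gamma=1-1/e$ for Poisson $N$, and $\gamma>1-1/e$ for deterministic $N$. Applying (1) with $\Pr(\tau>n)=(1-1/\mu)^n$ gives $\gamma\mu\ge\mu(1-\gamma)$, so $\gamma\ge1/2$ for every IFR distribution.

**Theorem 5.1.** *Fix $x$, and let $s$ satisfy $0\le s\le C$ and $H(x)s\le\mu\mathbf 1$. In both cases there are booking limits $b$ with $\sigma(b)=\gamma s$.*

The difficulty is that a product may receive its customers only after other products sell out, and those times are random. The next lemma shows that a fully stocked product meets its target as long as no product exceeds its own.

**Lemma 5.2.** *In both cases, if $\sigma(b)\le\gamma s$ and $b_j=C_j$, then $\sigma_j(b)=\gamma s_j$.*

*Proof.* See Appendix. $\square$

*Proof of Theorem 5.1.* The map $\sigma$ is continuous, since it is the multi-affine interpolation of its values at integer points. Hence $\{b:\sigma(b)\le\gamma s\}$ is compact, and it contains $0$. Choose $b$ in this set to maximize $\sum_jb_j$.

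Suppose that $\sigma_j(b)<\gamma s_j$. Then $b_j<C_j$ by Lemma 5.2. Raising $b_j$ does not raise the sales of any other product (Lemma A.1). So a small increase in $b_j$ stays in the set, a contradiction. $\square$

The limits can be approximated as follows. Let $1/\epsilon$ be an integer.

> **Algorithm 1: Raising the Limits**
>
> **Initialization:** Set $b=0$.
>
> **Step 1:** Estimate every $\sigma_j(b)$ to within $\epsilon$ by simulation.
>
> **Step 2:** If some $j$ has $b_j<C_j$ and an estimate of at most $\gamma s_j-2\epsilon$, raise this $b_j$ by $\epsilon$ and return to Step 1. Otherwise stop.

By Lemma A.1, the inequality $\sigma(b)\le\gamma s$ is preserved. By Lemma 5.2 and the stopping rule, the output satisfies $\sigma_j(b)\ge\gamma s_j-3\epsilon$ for all $j$. There are at most $\sum_jC_j/\epsilon$ increases. By Hoeffding's inequality, a number of simulated periods polynomial in $\sum_jC_j$ and $1/\epsilon$ makes all estimates accurate with high probability.

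### 5.2 Profit Guarantees

**Theorem 5.3.** *In the exponential model, a constant price vector with integer booking limits earns at least $\gamma Z$. In case (i), for every IFR distribution of $N$, no larger fraction can be guaranteed even by dynamic policies. In case (ii), no policy can guarantee more than $1-k^ke^{-k}/k!=1-(1+o(1))/\sqrt{2\pi k}$.*

*Proof.* Take an optimal solution of (CBP) with a single price vector $x$ (Remark 4.1), and let $s$ be its sales vector. By Lemma 3.1, Theorem 5.1 applies, and it gives expected profit $\gamma Z$. Some outcome of the rounding does at least as well.

For the upper bounds, take one product with a fixed price, margin $1$ and $\rho=0$. In case (i), let $C=1$ and $Q=1/\mu$. Then $Z=1$ and $\mathrm{OPT}=\gamma$. In case (ii), let $C=\mu=k$ and $Q=1$. Then $Z=k$ and $\mathrm{OPT}=\mathbb E\min(N,k)=k(1-k^ke^{-k}/k!)$. $\square$

**Remark 5.1.** Case (ii) also applies to an arbitrary network, provided that every nonzero entry of the optimal fluid sales vector $s$ is at least $k$. Reserve resources for $\lfloor s_j\rfloor$ units of each product with a positive margin, and apply Theorem 5.1 to these quantities. The profit is at least $\frac{k}{k+1}\big(1-1/\sqrt{2k}\big)Z$, whatever the values of $J$ and $L$.

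### 5.3 Other Choice Models

In a general random utility model, each customer draws a list from an arbitrary distribution and buys the first offered product on it.

**Theorem 5.4.** *For every perfect square $J$ and every $\epsilon>0$, there is a random utility model with $J$ products, fixed prices, separate inventories and Poisson arrivals in which every choice of booking limits earns at most $(2/\sqrt J+\epsilon)\,\mathrm{OPT}$.*

*Proof.* See Appendix. $\square$

Constant assortments are the limits with $b_j\in\{0,C_j\}$. So Theorem 4.1 also fails for general random utility models, already at $L=1$.

## 6 Conclusion

Under the MC model, a seller who fixes both prices and assortment keeps a $1/(1+L)$ share of the optimal profit, and this share is exact in the worst case. In the exponential model with separate inventories, fixed booking limits match the worst-case performance of dynamic policies against the fluid bound.

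Two questions remain open. Algorithm 1 is polynomial in the capacities rather than in their logarithms, and we do not know whether this can be avoided. We also do not know how quickly booking limits approach the fluid bound when large resources are shared by many products with small sales.

## References

Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2).

Blanchet, J., Gallego, G., and Goyal, V. (2016). A Markov chain approximation to choice modeling. *Operations Research* 64(4).

Bollobás, B., and Thomason, A. (1995). Projections of bodies and hereditary properties of hypergraphs. *Bulletin of the London Mathematical Society* 27(5).

Correa, J., Cristi, A., Fielbaum, A., Pollner, T., and Weinberg, S. M. (2022). Optimal item pricing in online combinatorial auctions. *Proceedings of IPCO*.

Dong, J., Simsek, A. S., and Topaloglu, H. (2019). Pricing problems under the Markov chain choice model. *Production and Operations Management* 28(1).

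Ethier, S. N., and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Fadin, M., and Topaloglu, H. (2026). Killing the case for randomization in dynamic assortment optimization. arXiv:2607.00328.

Feldman, J., Huang, Y., and Zhang, H. (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Feldman, J., and Topaloglu, H. (2017). Revenue management under the Markov chain choice model. *Operations Research* 65(5).

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Gallego, G., and van Ryzin, G. (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1).

Kleywegt, A. J., and Shao, H. (2022). Revenue management under the Markov chain choice model with joint price and assortment decisions. arXiv:2204.04774.

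Kojima, M., Mizuno, S., and Yoshise, A. (1989). A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming* 44.

Ma, W., Simchi-Levi, D., and Zhao, J. (2021). Dynamic pricing (and assortment) under a static calendar. *Management Science* 67(4).

Ma, Y., Rusmevichientong, P., Sumida, M., and Topaloglu, H. (2020). An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research* 68(3).

Mahajan, S., and van Ryzin, G. (2001). Stocking retail assortments under dynamic consumer substitution. *Operations Research* 49(3).

Mouchtaki, O., et al. (2026). Joint assortment and inventory planning under the Markov chain choice model. *Management Science*, doi:10.1287/mnsc.2023.01322.

Sun, S., and Udwani, R. (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

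Sun, S., Udwani, R., and Shen, Z.-J. M. (2024). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Zhang, D., and Cooper, W. L. (2005). Revenue management for parallel flights with customer-choice behavior. *Operations Research* 53(3).

## Appendix A: Proofs

### A.1 Proof of Theorem 4.2

Let $M$ be a large integer, and put $C_j=M^{L+1-j}$ for $0\le j\le L$. The resources are $r=0,\dots,L-1$, with capacities $C_r$. The products are $j=0,\dots,L$, and product $j$ uses every resource $r\le j$. It has a single price, with margin $1/C_j$ and $Q_j=1$. Let $\rho=0$. Customers for the different products arrive during $[0,1]$ as independent Poisson processes, with rate $C_jM^{L-j}$ for product $j$.

Consider a nonempty assortment whose smallest index is $i$. If $i=L$, its expected profit is at most $1$. If $i<L$, every product in the assortment needs all the resources of product $i$. So all selling stops by the arrival of the $C_i$-th customer for product $i$. This arrival time has mean $M^{i-L}$ and is independent of the other streams. Product $i$ earns at most $1$, and a product $j>i$ earns at most $M^{L-j}M^{i-L}\le1/M$ in expectation. Thus every constant policy earns at most $1+L/M$.

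Now sell product $j$ until $c_j$ units are gone, where $c_j=C_j-C_{j+1}$ for $j<L$ and $c_L=C_L$. This is feasible because $\sum_{j\ge r}c_j=C_r$. The demand for $j$ is Poisson with mean at least $c_j$, so its expected sales are at least $c_j-\sqrt{c_j}$. Hence
$$\mathrm{OPT}\ge(L+1)\big(1-1/M-1/\sqrt M\big).$$
Let $M\to\infty$. $\square$

### A.2 Proof of Lemma 4.4

Write $F_j(y)=((K^0)^\top y)_j+g_j(y_j)$, where
$$K^0=\frac{H^0}{\mu}+\Phi^\top\operatorname{diag}(C)^{-1}\Phi,\qquad g_j(t)=\min_{x_j\in X_j}\Big\{\frac{1/Q_j(x_j)-1}{\mu V_j}\,t-m_j(x_j)\Big\}.$$
Each $g_j$ is continuous and nondecreasing. The matrix $K^0$ is nonnegative and has $K^0_{jj}\ge1/(\mu V_j)$. It is positive semidefinite by Lemma 3.2.

Choose a rational $B>0$ that exceeds $\mu V_j\max_{X_j}m_j$ for every $j$. Then $F_j(y)>0$ whenever $y\ge0$ and $y_j=B$. It therefore suffices to find $y\in[0,B]^J$ such that, for all $j$,

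$$y_j>0\Rightarrow F_j(y)\le0,\qquad y_j<B\Rightarrow F_j(y)\ge0.\tag{3}$$

Indeed, the first implication forces $y_j<B$, and (CP) follows. The map that sends $y$ to the projection of $y-F(y)$ onto $[0,B]^J$ is continuous. By Brouwer's theorem it has a fixed point, and any fixed point satisfies (3).

Now let the menus be finite. Then $g_j$ is affine between consecutive breakpoints $0=t_{j0}<\dots<t_{jn_j}=B$, with $n_j\le|X_j|$. Introduce variables $u_{jl}\in[0,\bar u_{jl}]$, where $\bar u_{jl}=t_{jl}-t_{j,l-1}$. Put $y_j=\sum_lu_{jl}$, written $y=Eu$, and define
$$\tilde F_{jl}(u)=((K^0)^\top y)_j+g_j(t_{j,l-1}+u_{jl}).$$
On this box $\tilde F$ is affine. Its matrix $\tilde K$ is $E^\top(K^0)^\top E$ plus a nonnegative diagonal matrix, so it is positive semidefinite.

The analogue of (3) for $\tilde F$ on the box has a solution, again by Brouwer's theorem. It is equivalent to the linear complementarity problem
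$$0\le u\perp\tilde F(u)+\nu\ge0,\qquad0\le\nu\perp\bar u-u\ge0,$$
whose matrix $\begin{pmatrix}\tilde K&I\\-I&0\end{pmatrix}$ is positive semidefinite. A linear complementarity problem with rational data and a positive semidefinite matrix can be solved in polynomial time (Kojima et al., 1989).

It remains to check (3) for $y=Eu$. If $y_j>0$, take the largest $l$ with $u_{jl}>0$. Then $y_j\le t_{j,l-1}+u_{jl}$, so $F_j(y)\le\tilde F_{jl}(u)\le0$. If $y_j<B$, take the smallest $l$ with $u_{jl}<\bar u_{jl}$. Then $y_j\ge t_{j,l-1}+u_{jl}$, so $F_j(y)\ge\tilde F_{jl}(u)\ge0$. $\square$

### A.3 Proof of Lemma 5.2, Case (i)

Prices are fixed from now on, and we write $H=H(x)$.

We first move the randomness of the rounding onto the customers. Each customer carries her list (Remark 3.1) and independent variables $U_i$, uniform on $(0,1)$, one for each product. Each product $i$ has a counter $D_i$, initially $0$. A customer goes down her list. At product $i$ she buys and stops if $U_i<b_i-D_i$. Whether or not she buys, $D_i$ then increases by one.

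The first $\lfloor b_i\rfloor$ customers to reach $i$ buy it. The next one buys with probability $b_i-\lfloor b_i\rfloor$, and no later one does. This is the booking-limit policy, with each rounding postponed until it is needed. If $D_i(n)$ denotes the counter after $n$ customers, then

$$\sigma_i(b)=\mathbb E\min\big(b_i,D_i(N)\big).\tag{4}$$

**Lemma A.1.** *Deleting customers from the sequence and raising limits, possibly to $\infty$, increases no final counter. In particular, raising $b_j$ by $\epsilon$ raises $\sigma_j$ by at most $\epsilon$ and raises no other $\sigma_i$.*

*Proof.* Use primes for the modified system, and suppose that $D'\le D$ before some customer. If she is deleted, only $D$ grows. Otherwise $b'-D'\ge b-D$, so she stops no later on her list in the modified system. She therefore increments a subset of the same counters. By induction, $D'\le D$ throughout. The second claim follows from (4). $\square$

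Suppose that $b_j=C_j$. Let $\tau=\min\{n:D_j(n)\ge C_j\}$ be the index of the customer who buys the last unit of $j$ in an infinite sequence.

**Lemma A.2.** *The quantity $\Pr(\tau>n)^{1/n}$ is nonincreasing in $n\ge1$.*

*Proof.* We use the Loomis–Whitney inequality for product measures (Finner, 1992). It states that if $\omega_1,\dots,\omega_n$ are independent, $n\ge2$, and each event $B_l$ is determined by the variables other than $\omega_l$, then $\Pr(\bigcap_lB_l)^{n-1}\le\prod_l\Pr(B_l)$.

Let $\omega_l$ be the list and the uniform variables of customer $l$. Let $B_l$ be the event that the counter of $j$ stays below $C_j$ when customers $1,\dots,n$ are processed with customer $l$ deleted. The customers are independent and identically distributed, so $\Pr(B_l)=\Pr(\tau>n-1)$. By Lemma A.1, $\{\tau>n\}\subseteq\bigcap_lB_l$. Hence $\Pr(\tau>n)^{n-1}\le\Pr(\tau>n-1)^n$. $\square$

We now prove case (i). Put $q=1-1/\mu$ and $\Delta(n)=\Pr(\tau>n)-q^n$, so that $\Delta(0)=0$. We have $\sum_{n\ge0}q^n\Pr(N>n)=\gamma\mu$ and $\sum_{n\ge0}q^n\Pr(N=n)=1-\gamma$. Therefore
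$$a:=\mathbb E\min(N,\tau)-\gamma\mu=\sum_{n\ge0}\Delta(n)\Pr(N>n),$$
$$a':=\gamma-\Pr(\tau\le N)=\sum_{n\ge0}\Delta(n)\Pr(N=n).$$

We claim that $a\ge0$ or $a'\le0$. This is clear if $\Delta\ge0$ everywhere. Otherwise, Lemma A.2 gives an $n_0$ such that $\Delta(n)\ge0$ for $n\le n_0$ and $\Delta(n)<0$ for $n>n_0$. Since $\kappa$ is nondecreasing,
$$\kappa(n_0)\,a-\big(1-\kappa(n_0)\big)a'=\sum_{n\ge0}\Delta(n)\Pr(N\ge n)\big(\kappa(n_0)-\kappa(n)\big)\ \ge\ 0 .$$
This rules out $a<0<a'$ and proves the claim.

If $a'\le0$, product $j$ sells out with probability at least $\gamma$. Then $\sigma_j\ge\gamma C_j\ge\gamma s_j$.

If $a\ge0$, we use (2), whose proof needs only that $j$ is offered to the first $\tau$ customers. It gives $(H\sigma)_j\ge\gamma\mu\ge\gamma(Hs)_j$, that is,
$$\sum_iH_{ji}(\sigma_i-\gamma s_i)\ge0.$$
Every term is nonpositive and $H_{jj}>0$, so $\sigma_j=\gamma s_j$. $\square$

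### A.4 Proof of Lemma 5.2, Case (ii)

Put $\delta=1/\sqrt{2C_j}\le1/2$ and $z=1-\delta\ge\gamma$. Let customers arrive as a unit-rate Poisson process on $[0,\mu]$.

Consider the modified system in which product $j$ has unlimited stock. Let $D$ be its sales of $j$ during $[0,\mu]$, and let $\sigma'$ be its expected sales during $[0,z\mu]$. The two systems agree until the $C_j$-th sale of $j$, so $\sigma_j=\mathbb E\min(C_j,D)$.

By Lemma A.1 and (4), $\sigma_i'\le\sigma_i\le zs_i$ for $i\ne j$. Product $j$ is always offered in the modified system, so Lemma 3.1 gives $(H\sigma')_j=z\mu\ge z(Hs)_j$. It follows that

$$\sigma_j'\ge zs_j.\tag{5}$$

The next lemma turns this bound on the mean at an earlier time into a bound on the lower tail at the end.

**Lemma A.3.** $\mathbb E z^D\le\exp(-\delta\sigma'_j/z)$.

*Proof. First, we define a fluid process.* Given stocks $\xi_i\ge0$, with $\xi_j=\infty$, let
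$$a_i(t)=\int_0^tP_i^{S(u)}\,du,\qquad S(t)=\{i:a_i(t)<\xi_i\}.$$
Include the no-purchase option as an index $0$ with infinite stock, so that $\sum_ia_i(t)=t$. The solution is unique and piecewise linear. Write $W(t,\xi)=a_j(t)$. Rescaling time gives $W(zt,z\xi)=zW(t,\xi)$.

We claim that $W$ is nonincreasing and 1-Lipschitz in each $\xi_i$, $i\ne j$. Raise $\xi_i$ by $\epsilon$ and mark the new process with tildes. Then $S(t)\subseteq\tilde S(t)$ for all $t$. Otherwise, at the first time that some $l$ lies in $S(t)\setminus\tilde S(t)$, Remark 3.1 gives $\tilde a_l(t)\le a_l(t)<\xi_l\le\tilde\xi_l$, a contradiction.

Hence $\tilde a_l(t)\le a_l(t)$ for all $l\ne i$. This follows from Remark 3.1 if $l\in S(t)$, and from $a_l(t)=\xi_l$ if not. Likewise $\tilde a_i(t)\le a_i(t)+\epsilon$. Both processes sum to $t$, so $0\le a_j(t)-\tilde a_j(t)\le\epsilon$.

*Second, we relate it to the random system.* Let $\Pi_i$ be independent unit-rate Poisson processes. We use the random time change representation (Ethier and Kurtz, 1986, Section 6.4). Given the rounded limits, it realizes the sales of each product $i$ by time $t$ as $\Pi_i\big(\int_0^tP_i^{S(u)}du\big)$, where $S(u)$ is the set on sale.

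Let $\Gamma_i$ be the time at which $\Pi_i$ reaches the rounded limit of product $i\neq j$. That product is on sale exactly while its integral is below $\Gamma_i$. So the integrals form the fluid process with stocks $\Gamma$. Since $\Pi_j$ is independent of $\Gamma$,
$$\mathbb Ez^D=\mathbb Ee^{-\delta W(\mu,\Gamma)},\qquad\sigma_j'=\mathbb EW(z\mu,\Gamma).$$

Each $\Gamma_i$ is a sum of independent terms, one for each unit of stock. A term is a unit exponential with some probability $p$ and is zero otherwise, where $p<1$ only for the rounded unit. Collect all these terms in a vector $Y$, and put $f(Y)=W(z\mu,\Gamma)$. Then $f$ is bounded, and it is nonincreasing and 1-Lipschitz in each coordinate. Also $W(\mu,\Gamma)=f(zY)/z$. With $\lambda=\delta/z=1/z-1$, it remains to show that

$$\mathbb Ee^{-\lambda f(zY)}\le e^{-\lambda\mathbb Ef(Y)}.\tag{6}$$

*Third, we prove (6).* In one dimension, put $g=f(0)-f$, so that $0\le g'\le1$ almost everywhere and $g(u)\le u$. Then
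$$\mathbb Ee^{\lambda g(zY)}=1+p\int_0^\infty\lambda g'(u)e^{\lambda g(u)-u/z}\,du\ \le\ 1+p\int_0^\infty\lambda g'(u)e^{-u}\,du=1+\lambda\mathbb Eg(Y)\ \le\ e^{\lambda\mathbb Eg(Y)}.$$
This is (6). In higher dimensions, apply it to one coordinate at a time. Averaging $f$ over a coordinate preserves boundedness, monotonicity and the Lipschitz property in the others. $\square$

By (5) and Lemma A.3, $\mathbb Ez^D\le e^{-\delta s_j}$. Put $\eta=\ln(1/z)$. For real $a\le C_j$ we have $\min(C_j,D)\ge a-(a-D)^+$. Also $u^+\le e^{\eta u-1}/\eta$ for all real $u$. Hence
$$\sigma_j\ge\Psi(s_j),\qquad\text{where}\quad\Psi(t)=\max_{a\le C_j}\big\{a-e^{\eta a-\delta t-1}/\eta\big\}.$$
The expression in braces is jointly concave in $(a,t)$, so $\Psi$ is concave. We bound it at $0$ and at $C_j$.

The choice $a=1/\eta$ is allowed, since $1/\eta\le\sqrt{2C_j}\le C_j$. It gives $\Psi(0)\ge0$.

Since $\delta\le1/2$, we have $\delta+\delta^2/2\le\eta\le\delta+\delta^2/2+2\delta^3/3$. Using $C_j=1/(2\delta^2)$,
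$$e^{C_j(\eta-\delta)-1}\le e^{-3/4}e^{\delta/3}\le\tfrac12(1+\delta/2)\le C_j\delta\eta .$$
So the choice $a=C_j$ gives $\Psi(C_j)\ge zC_j$.

By concavity, $\Psi(t)\ge zt$ on $[0,C_j]$. Thus $\sigma_j\ge zs_j\ge\gamma s_j$. $\square$

### A.5 Proof of Theorem 5.4

Let $J=\chi^2$, and give product $j\in\{1,\dots,J\}$ the color $j\bmod\chi$. For a large integer $M$, let product $j$ have capacity $C_j=M^{J+1-j}$ and margin $1/C_j$. Customers of type $j$ arrive during $[0,1]$ as a Poisson process of rate $\chi C_j$. Their list consists of the products $i<j$ whose color differs from that of $j$, in increasing order, followed by $j$.

Offer each color class alone for a time $1/\chi$. Then product $j$ faces at least a Poisson demand of mean $C_j$. Hence $\mathrm{OPT}\ge J(1-M^{-1/2})$.

Now fix integer booking limits; randomized limits are mixtures of these. Let $t_j$ be the time at which $j$ goes off sale, with $t_j=0$ if its limit is zero and $t_j=1$ if it stays on sale. A type-$j$ customer buys $j$ only if she arrives in the interval
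$$I_j=\big(\max\{t_i:\ i<j,\ i\not\equiv j \bmod \chi\},\ t_j\big],$$
where the maximum of the empty set is $0$.

Purchases of products $i<j$ by type-$j$ customers contribute at most $J\chi/M$ to the expected profit in total. The number of type-$j$ arrivals in $I_j$ is at most $\chi C_j|I_j|$ plus twice the largest deviation of their arrival process from its mean. By Doob's inequality, that deviation has expectation at most $2\sqrt{\chi C_j}$. Each product also earns at most $1$. So the expected profit is at most
$$\mathbb E\sum_j\min\big(1,\chi|I_j|\big)+o(1)$$
as $M\to\infty$, uniformly in the limits.

On each sample path, list the indices with $I_j\ne\emptyset$ in increasing order, and cut the list into maximal runs of one color. If $j<j'$ begin consecutive runs, their colors differ, so $I_{j'}$ lies to the right of $I_j$. The first members of the runs thus have disjoint intervals, and together they contribute at most $\chi$ to the sum.

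Every other member exceeds its predecessor in the list by at least $\chi$. There are therefore at most $J/\chi=\chi$ such members, and each contributes at most $1$. The expected profit is at most $2\sqrt J+o(1)$, which proves the theorem. $\square$
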